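# The Price of Exactly Lossless KV Cache Eviction

Claude

*Autonomous unpublished manuscript*

## Abstract

KV cache eviction discards part of a prompt's cache for good, and some damage to the generated text is usually taken for granted. Yet language models sample their tokens, so a random eviction does no damage at all if the text keeps its distribution. We ask whether this can hold exactly, and how many entries it takes. For norm-bounded transformers, a prompt of length $t$ and $T$ generated tokens, we (1) prove that no fixed budget $o(t)$ is lossless, (2) construct a lossless scheme with a random budget, and (3) determine the optimal worst-case expected budget up to constants independent of the width. The answer depends on the smoothness of the network. It is $\min\{t,T\sqrt t\}$ for Lipschitz networks, $T\log(2t/T)$ with two derivatives, $T^{2/3}$ with three, and $\sqrt T$ with four or more. Four derivatives are precisely the point from which zero error costs no more, in order, than constant error.

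## 1 Introduction

Most KV eviction methods score the cached entries and keep the best ones [1–4]. Geh et al. [5] recast the task as estimation: they sample the entries to keep and reweight them at decode time. Their estimator of one attention output has bias and variance $O(1/m)$ after $m$ samples. Their experiments suggest that bias is the more harmful of the two, and they regard removing both as unrealistic.

A user, however, sees sampled tokens and never an attention output. Randomness from eviction is invisible if it can be absorbed into the randomness of sampling. This suggests a different target for decode time correction: *zero bias in the probability of every possible conversation*. Unbiased attention is not enough for this, because later layers are nonlinear and every token reuses the same random cache. Attention coresets [6–9] are not enough either, since their size bounds diverge as the error tends to zero. Existing lossless decoders for compressed caches verify against a stored copy of the full cache [10].

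We show that the target can be met and find its price (Table 1). The results are theoretical, and their constants are large (Appendix F).

| Smoothness $\alpha$ | Lossless: necessary and sufficient | Total variation $1/4$: sufficient |
|---|---|---|
| $1\le\alpha<2$ (ReLU has $\alpha=1$) | $\min\{t,\ T\,t^{1-\alpha/2}\}$ | $T^{1/\alpha}$ |
| $\alpha=2$ | $T\log(2t/T)$ | $\sqrt T$ |
| $2<\alpha<4$ | $T^{2/\alpha}$ | $\sqrt T$ |
| $\alpha\ge4$ | $\sqrt T$ | $\sqrt T$ |

**Table 1: Smoothness sets the price of exactness.** Order of the expected number of kept entries, in the worst case over models and caches, for $T\le t$.

Our contributions are these:

1. **Lossless eviction needs a random, heavy-tailed budget.** It must keep more than $k$ entries with probability $\Omega(\min\{1,T/k^{\alpha/2}\})$, for every $k$ up to a constant fraction of $t$ (Section 3).
2. **An explicit scheme is lossless**, matches this whole tail for $\alpha\le4$, and has optimal expected budget for every $\alpha\geq1$ (Sections 4 and 5).
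3. **Exactness is free if and only if $\alpha\ge4$**, and no decode time correction brings score-based eviction down to the optimal budget $\sqrt T$ (Section 6).

## 2 Preliminaries

**Smoothness.** Let $\alpha\ge1$ and $r=\lceil\alpha\rceil-1$. A map $f$ is *$(\alpha,B)$-smooth* if it is $B$-Lipschitz, its derivatives of orders $1,\dots,r$ have operator norm at most $B$, and $\|D^rf(x)-D^rf(x')\|\le B\|x-x'\|^{\alpha-r}$. It is then $(\alpha',2B)$-smooth for $1\le\alpha'\le\alpha$.

**Transformers.** A model has $L$ layers of $H$ heads. In each layer, position-wise maps turn the hidden state into queries, keys and values, and each head applies causal softmax attention. Another position-wise map turns the hidden state and the head outputs into the next hidden state. One final map for each output token $y\in\mathcal Y$ gives its logit, and a token is drawn from the softmax of the logits. The maps may depend on the position, and the input alphabet may be larger than $\mathcal Y$.

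Fix $B\ge1$. The model is an *$\alpha$-transformer* if all these maps are $(\alpha,B)$-smooth and all queries, keys and values have norm at most $B$. Standard pre-normalized blocks qualify for a suitable $B$, with any $\alpha$ for SiLU or GELU and with $\alpha=1$ for ReLU.

An *entry* holds the keys and values of one prompt position in all heads. A *cache* $\mathbf c$ is a list of $t$ entries obeying the norm bound. We write $p_{\mathbf c}(y\mid u)$ for the next-token law when a nonempty string $u$ follows the prompt.

**Sessions.** In round $s=1,\dots,T$, a user chooses a string $u_s$, possibly adaptively, and receives a token $y_s$. This covers plain generation, dialogue and restarts. For a transcript $\tau=(u_1,y_1,u_2,y_2,\dots)$ of at most $T$ rounds, let $P_{\mathbf c}(\tau)=\prod_s p_{\mathbf c}(y_s\mid u_s)$.

A *responder* is a function $Q\ge0$ on transcripts with $Q(\varnothing)=1$ and $\sum_yQ(\tau,u,y)=Q(\tau)$ for every $u$. It answers $u$ with $y$ with probability $Q(\tau,u,y)/Q(\tau)$.

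**Eviction.** A *scheme* knows the model, $t$ and $T$, but not the user. It maps the cache to a random *state* $\sigma$, made of a multiset of $|\sigma|$ kept entries and a side string of at most $b|\sigma|$ bits, for a fixed $b\ge4$. It then decodes with a responder $D_\sigma$. It has *error $\delta$* if, for every cache and user, the law of the transcript is within total variation $\delta$ of its law under the full cache.

> **Problem 1** (LosslessEviction).
> **Input.** An $\alpha$-transformer, a prompt length $t$ and a horizon $T$.
> **Output.** A scheme with $\mathbb E[D_\sigma(\tau)]=P_{\mathbf c}(\tau)$ for every cache $\mathbf c$ and every transcript $\tau$.

The *expected budget* of a scheme is $\sup_{\mathbf c}\mathbb E|\sigma|$. Constants $c,C$, and those hidden in asymptotic notation, depend only on $\alpha,B,L,H,b$. Related work is discussed in Appendix A.

## 3 Lossless Eviction Has a Price

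We begin with what no scheme can avoid. All lower bounds assume that $T\le t$ and that $B$ exceeds a constant depending only on $\alpha$.

**Theorem 1.** *Let $\alpha\ge1$ and $t\ge10^7$. There are a one-layer, one-head $\alpha$-transformer of width $O(t)$ and a distribution over caches under which every lossless scheme satisfies*
$$\Pr[\,|\sigma|>k\,]\ \ge\ c\min\{1,\ T/k^{\alpha/2}\}\qquad\text{for all integers }1\le k\le t/10^7 .$$

*Proof sketch.* The values are noisy copies of a vector that contains a hidden codeword at every scale. No $k$ of them reveal the codeword at a scale somewhat below $k^{-1/2}$. An $\alpha$-smooth readout can bias each token by $h\approx k^{-\alpha/2}$ towards a hash bit of that codeword, and the user chooses the hash. The true model contradicts all $T$ hash bits with probability $2^{-T}(1-h)^T$. A decoder that does not know the codeword does so with probability about $2^{-T}$. Such decoders can therefore be used with probability at most about $(1-h)^T$. Appendix B has the full proof. ∎

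In particular, on this model every lossless scheme with a hard budget keeps $\Omega(t)$ entries, and so does every deterministic one. A second obstacle is present at every smoothness, even when error is allowed (Appendix B).

**Proposition 2.** *For every $\alpha\geq 1$ and $T\ge3600$, there is a one-layer, one-head $\alpha$-transformer on which every scheme with error $1/4$ has expected budget $\Omega(\sqrt T)$.*

The next two sections show that there are no further obstacles. In them we assume $\alpha\le4$, replacing $\alpha$ by $4$ otherwise.

## 4 Balanced Probabilistic Eviction

We first write the cache as an average in a Hilbert space. Let $\psi(\mathbf k)=\bigoplus_{j\ge0}\mathbf k^{\otimes j}/\sqrt{j!}$, so that $\langle\psi(\mathbf q),\psi(\mathbf k)\rangle=e^{\mathbf q\cdot\mathbf k}$. The *feature* of an entry is $\bigoplus_h\psi(\mathbf k^h)\otimes(1,\mathbf v^h)$, where $h$ ranges over all heads.

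Let $N$ be the power of two with $N\le t<2N$. Sort the entries lexicographically and cut the list into $N$ consecutive *blocks* of one or two entries. The feature of a block is the sum of the features of its entries. For a list $S$ of blocks, $\theta(S)$ is their mean feature, and $\theta^\ast$ is the mean over all blocks.

Write $\theta^h[\mathbf q]$ for the contraction of the $h$-th component of $\theta$ with $\psi(\mathbf q)$. At the $i$-th position after the prompt, head $h$ outputs $\mathbf w/z$, where
$$(z,\mathbf w)=\frac1{N+i}\Big(N\,\theta^h[\mathbf q_i]+\sum_{i'\le i}e^{\mathbf q_i\cdot\mathbf k_{i'}}(1,\mathbf v_{i'})\Big)\tag{1}$$
and $\theta=\theta^\ast$. Using another $\theta$ in (1) defines a next-token law $p_\theta$. For $\theta=\theta(S)$, this is an ordinary forward pass with reweighted entries.

**Lemma 3.** *The maps $\theta\mapsto\log p_\theta(y\mid u)$ are $(\alpha,C)$-smooth on the $c$-neighborhood of the convex hull of all block features.*

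Next we subsample so that $\theta$ moves very little in any given direction, using the Gram–Schmidt walk [11]. Both lemmas are proved in Appendix C.

**Lemma 4.** *There is a randomized procedure that keeps exactly half of a list of blocks and has the following property. If repeated halving turns $S$ into a list $S'$ of $n$ blocks, then $\Delta=\theta(S')-\theta(S)$ satisfies*
$$\|\Delta\|\le C/\sqrt n\ \text{ always},\qquad \mathbb E\,e^{\langle w,\Delta\rangle}\le e^{C\|w\|^2/n^2}\ \text{ for all }w .$$

From now on $n$ ranges over powers of two. For $n\ge N$, let $S_n$ be the full list. For $n<N$, obtain $S_n$ by halving $S_{8n}$, with fresh randomness, until $n$ blocks remain. The *state of level $n$* is
$$\sigma_n=(S_n,S_{2n},S_{4n}).$$
It keeps at most $14n$ entries. Four bits per entry, listed in sorted order, record the block boundaries and the membership in each list.

The three lists come from independent chains, and $\sigma_{n/2}$ arises from $\sigma_n$ by thinning $S_{4n}$ to $S_{n/2}$. A decoder holding $\sigma_n$ therefore knows the conditional law of $\sigma_{n/2}$. This suggests a way to be exact.

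> **Goal.** Let each level produce only part of the probability of every transcript, and let the next level supply some of what is missing.

## 5 Correcting for Eviction Exactly

This plan follows the envelope method for Bernoulli factories [12, 13]. The difficulty is that a level must never overproduce a transcript, however rare. Decoding with $p_{\theta(S_n)}$ overproduces for two reasons, and we make one correction for each.

**Nonlinearity.** The network turns the variance of $\theta(S_n)$ into bias. We cancel this with a jackknife [14]. For $\boldsymbol\theta=(\theta_1,\theta_2,\theta_3)$, set
$$\hat p_{\boldsymbol\theta}=\frac16\Big(27\,p_{(\theta_1+\theta_2+\theta_3)/3}-8\sum_{i<j}p_{(\theta_i+\theta_j)/2}+\sum_ip_{\theta_i}\Big).\tag{2}$$
This sums to one over $\mathcal Y$. If $p_\theta$ were cubic in $\theta$, it would be affine in each $\theta_i$.

**Reuse.** A shared error correlates the tokens. For example, noise of size $1/n$ in the bias of a fair coin can inflate the probability of $T$ heads by a factor $e^{\Theta(T^2/n^2)}$, which is huge at $n\approx\sqrt T$. We cancel this by making the decoder lean against its own earlier samples.

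Let $\gamma_s=\nabla_{\boldsymbol\theta}\log\hat p_{\boldsymbol\theta}(y_s\mid u_s)$, or $\gamma_s=0$ if $\alpha=1$. Let $g_s=\gamma_1+\dots+\gamma_s$, and let $K\ge1$ be the constant of Lemma 5 below.

**Definition 1** (Corrected responder). At $\boldsymbol\theta=(\theta(S_n),\theta(S_{2n}),\theta(S_{4n}))$, let
$$Q_n(\tau)=\prod_s\hat p_{\boldsymbol\theta}(y_s\mid u_s)\,\big(1-a_n\langle g_{s-1},\gamma_s\rangle\big),\qquad a_n=\begin{cases}9K/n^2,&\alpha>2,\\0,&\alpha\le2.\end{cases}\tag{3}$$

Each factor sums to one over $y_s$, because $\sum_y\nabla\hat p_{\boldsymbol\theta}(y\mid u)=0$.

Put $\eta_n=T/n^{\alpha/2}$, and let $n_0$ be the least power of two with $K^2\eta_{n_0}\le1/400$. If $N\le n_0$, we keep the whole cache. Otherwise define masses and envelopes by
$$m_n=e^{-100K^2\eta_n},\quad A_n=m_nQ_n\quad(n_0\le n<N),\qquad m_N=1,\quad A_N=P_{\mathbf c},$$
with $m_{n_0/2}=0$ and $A_{n_0/2}=0$. Each $A_n$ is a function of $\sigma_n$. The main estimate says that, on average, the envelopes increase on every transcript (Appendix D).

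**Lemma 5.** *For a large enough constant $K$, each $Q_n$ with $n_0\le n\le N$ is a strictly positive responder. Moreover, for $n_0<n\le N$ and every $\tau$,*
$$\mathbb E\big[A_{n/2}(\tau)^2\,\big|\,\sigma_n\big]^{1/2}\le e^{-\eta_n}A_n(\tau).$$

> **Algorithm 1** (ExactEviction).
> **Input.** Cache $\mathbf c$, horizon $T$.
> 1. *Eviction time.* Draw a level $n\in\{n_0,2n_0,\dots,N\}$ with probability $m_n-m_{n/2}$.
> 2. Independently draw the lists of Section 4. Keep $\sigma_n$ and discard everything else.
> 3. *Decode time.* Answer with the responder
> $$D_{\sigma_n}(\tau)=\frac{A_n(\tau)-\mathbb E[A_{n/2}(\tau)\mid\sigma_n]}{m_n-m_{n/2}} .$$

**Theorem 6.** *For every $\alpha$-transformer and all $t$ and $T$, Algorithm 1 is lossless. For every cache and every $k\ge1$,*
$$\Pr[\,|\sigma|>k\,]\le C\,T/k^{\min\{\alpha,4\}/2}.$$

*Proof.* By Lemma 5, $D_{\sigma_n}>0$. It equals one on the empty transcript, and it inherits the summation identity by linearity, so it is a responder. By the tower property,
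$$\mathbb E[D_\sigma(\tau)]=\sum_{n=n_0}^N\big(\mathbb E A_n(\tau)-\mathbb E A_{n/2}(\tau)\big)=A_N(\tau)=P_{\mathbf c}(\tau).$$
For $k\ge14n_0$, let $n$ be the largest power of two with $14n\le k$. Keeping more than $k$ entries requires a level above $n$. This has probability at most $100K^2\eta_n\le CT/k^{\alpha/2}$. For $k<14n_0$ we have $T/k^{\alpha/2}\ge c$, so the bound is trivial. ∎

**Corollary 7.** *For $t\ge10^7$ and $T\le t$, the optimal expected budget of lossless eviction, in the worst case over $\alpha$-transformers, is*
$$\Theta\Big(\sum_{k=1}^t\min\big\{1,\ T/k^{\min\{\alpha,4\}/2}\big\}\Big).$$
*This sum has the orders listed in Table 1.*

*Proof.* Sum the tail bounds of Theorems 1 and 6. The terms decrease, so stopping at $t/10^7$ loses only a constant factor. For the lower bound when $\alpha>4$, use Proposition 2 if $T\ge3600$, and Theorem 1 with $k=1$ otherwise. ∎

## 6 Exact vs Approximate

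To isolate the cost of exactness, we compare with what thinning gives when some error is allowed. The proofs for this section are in Appendix E.

**Proposition 8.** *For $\delta\in(0,1)$, keeping a single list $S_n$ and decoding with $p_{\theta(S_n)}$ achieves error $\delta$ with $O\big((T/\delta^2)^{1/\min\{\alpha,2\}}\big)$ entries.*

With Proposition 2, this shows that error $1/4$ costs $\Theta(\sqrt T)$ for every $\alpha\ge2$. By Corollary 7, zero error has the same order of cost as error $1/4$ exactly when $\alpha\ge4$. For $\alpha\le2$, only the lossless budget grows with the prompt.

The choice of entries also matters. Call a scheme *score-based* if the joint law of its kept positions and side string does not change when some values are negated. On a one-layer model this includes the methods of [1–4] and the four proposals evaluated in [5].

**Proposition 9.** *For every $\alpha\geq1$ and $3000\le T\le t$, there is a one-layer, one-head $\alpha$-transformer on which every score-based scheme with error $1/4$ has expected budget at least $T/10^4$, whatever its decoder.*

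Finally, we consider computation. We count real arithmetic operations and evaluations of the model's maps and their first derivatives. Eviction takes expected polynomial time. With probability $m_{n_0}>3/4$ the decoder is just (3), which also takes polynomial time. At higher levels, the conditional expectation in Algorithm 1 is a finite but exponentially large sum. It can be approximated without keeping more entries.

**Proposition 10.** *For every $\delta\in(0,1)$, the states of Algorithm 1 can be decoded with error $2\delta$ in expected time polynomial in $|\sigma|$, $1/\delta$ and the sizes of the model and the transcript.*

## 7 Conclusion

Permanently evicting entries need not change the distribution of the generated text at all. The budget must then be random, and its optimal worst-case order is determined by the smoothness of the network. With four derivatives, $\Theta(\sqrt T)$ entries on average support $T$ exactly distributed tokens, however long the prompt. Two questions remain open: whether the decoder can be both exact and polynomial-time, and whether exactness survives when the session's own entries are evicted too.

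## References

[1] G. Xiao et al. Efficient streaming language models with attention sinks. ICLR 2024.

[2] Z. Zhang et al. H2O: Heavy-hitter oracle for efficient generative inference of large language models. NeurIPS 2023.

[3] Y. Li et al. SnapKV: LLM knows what you are looking for before generation. NeurIPS 2024.

[4] M. Oren et al. Transformers are multi-state RNNs. EMNLP 2024.

[5] R. Geh, A. Chen, D. Israel, A. Grover, G. Van den Broeck. A probabilistic interpretation of KV cache eviction. arXiv:2608.28293.

[6] E. Kochetkova, K. Sheth, I. Han, A. Zandieh, M. Kapralov. Streaming attention approximation via discrepancy theory. arXiv:2502.07861.

[7] A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, L. Mackey. Low-rank thinning. arXiv:2502.12063.

[8] E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602.

[9] O. I. Cohen. Query-oblivious coresets for softmax attention: Improved bounds and efficient constructions. arXiv:2609.06327.

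[10] J. Yao et al. VeriCache: Turning lossy KV cache into lossless LLM inference. arXiv:2605.17613.

[11] N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: A cure for the Banaszczyk blues. arXiv:1708.01079.

[12] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. Ann. Appl. Probab., 2005.

[13] K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos, G. O. Roberts. Simulating events of unknown probabilities via reverse time martingales. Random Struct. Algorithms, 2011.

[14] M. H. Quenouille. Notes on bias in estimation. Biometrika, 1956.

[15] R. Dwivedi, L. Mackey. Kernel thinning. arXiv:2105.05842.

[16] L. Haverbeck et al. The risk of KV cache compression. arXiv:2607.01520.

[17] P. Xie, A. Alanwar. Error certificates for KV-cache eviction via randomized design. arXiv:2607.21475.

[18] Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML 2023.

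[19] M. S. Keane, G. L. O'Brien. A Bernoulli factory. ACM TOMACS, 1994.

[20] O. Holtz, F. Nazarov, Y. Peres. New coins from old, smoothly. Constr. Approx., 2011.

[21] R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC 2021.

[22] D. M. Ceperley, M. Dewing. The penalty method for random walks with uncertain energies. J. Chem. Phys., 1999.

[23] R. Impagliazzo, L. Levin, M. Luby. Pseudo-random generation from one-way functions. STOC 1989.

[24] R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR 2018.

## A Related Work

**Eviction with guarantees.** Our setting of one random eviction followed by decode time correction is that of Geh et al. [5]. Balanced halving of kernel features is an established technique [6–9, 15]. It gives coresets of size about $e^\rho\sqrt d/\varepsilon$ for one head of width $d$, logit bound $\rho$ and error $\varepsilon$ [8, 9]. Lemma 4 is a variant of these constructions, and a similar rejection step appears in [9]. Proposition 8 is a routine consequence, and Proposition 2 adapts the indexing arguments of [6, 8].

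Haverbeck et al. [16] characterize minimax attention error, and Xie and Alanwar [17] use random eviction to certify it. Speculative decoding [10, 18] preserves the model's output but needs the full cache to do so. We know of no earlier result giving the exact law of a session after permanent eviction.

**Exact simulation.** A Bernoulli factory turns independent coins of unknown bias $x$ into one coin of bias $f(x)$ [19]. Algorithm 1 uses the envelopes of [12] in the reverse martingale form of [13]. The closest precedent for our rates is due to Holtz, Nazarov and Peres [20], who relate $C^\alpha$ smoothness of $f$ to a tail $k^{-\alpha/2}$ for the number of coins used.

Our parameter is infinite-dimensional, and one subsample must serve $T$ adaptive requests. For $\alpha>2$ it holds far fewer than $T$ entries on average, which Proposition 9 rules out for score-based sampling. The feedback in (3) is modeled on the self-balancing walk [21], applied here to the generated tokens. Its role resembles the variance penalty of [22]. The hashing step in Theorem 1 is the argument behind the leftover hash lemma [23].

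## B Lower Bounds

All hard models have one layer, one head and $\mathcal Y=\{\pm1\}$. The logit of $y$ is $yF(\mathbf x,\mathbf o)$, where $\mathbf x$ is the current token's embedding and $\mathbf o$ is the attention output. Hence $\mathbb E y=\tanh F$.

Tokens used in the session have zero keys and values. In each round, the user appends the previous answer, if any, and one *probe* token. The probe of round $s$ thus sits at position $2s-1$. Given the cache and the probes, the true answers are independent.

Tokens $w$ are embedded as unit vectors $\mathbf x_w$ at mutual distance at least $1$, which takes dimension logarithmic in their number. Fix a smooth function $\chi(\mathbf x)=\chi_0(\|\mathbf x\|^2)\in[0,1]$ that equals $1$ for $\|\mathbf x\|\le1/6$ and $0$ for $\|\mathbf x\|\ge1/3$. Its derivatives have dimension-free bounds. Maps of the form $\sum_w\chi(\mathbf x-\mathbf x_w)\mathbf a_w$ can then assign any bounded query, key and value to each token. In particular, adding input tokens makes every cache below the cache of an actual prompt.

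### B.1 Proof of Theorem 1

**The caches.** Let $d$ be a large multiple of $t$, fixed at the end. By the Gilbert–Varshamov bound, there is a set $\mathcal C\subset\{\pm d^{-1/2}\}^d$ with mutual distances at least $1$ and $|\mathcal C|\ge e^{d/8}$. Let $\varepsilon_j=16^{-j}$, and let $J$ be the largest integer with $\varepsilon_J\ge30/\sqrt t$.

Draw $\xi_1,\dots,\xi_J$ independently and uniformly from $\mathcal C$, and put $\mu_j=\sum_{i\le j}\varepsilon_i\xi_i$. All keys are zero. Given the codewords, the $t$ values are independent vectors in $\{\pm d^{-1/2}\}^d$, with independent coordinates and mean $\mu_J$.

Let $\bar{\mathbf v}$ be the average value, and let $G$ be the event $\|\bar{\mathbf v}-\mu_J\|\le2/\sqrt t$. Given the codewords, the coordinates $X$ of $\sqrt{td}\,(\bar{\mathbf v}-\mu_J)$ are independent and $1$-subgaussian, so $\mathbb Ee^{X^2/4}\le\sqrt2$. Therefore $\Pr[G^c]\le2^{d/2}e^{-d}\le e^{-d/2}$.

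On $G$ we have $\|\bar{\mathbf v}-\mu_j\|\le2\varepsilon_j/15<\varepsilon_j/6$ for every $j\le J$. Also, distinct sequences $(\xi_1,\dots,\xi_j)$ give points $\mu_j$ at distance at least $13\varepsilon_j/15$, as one sees from the first index where they differ.

**The model.** Let $\mathcal F$ consist of the $2^{d+1}$ functions $f(\xi)=\pm\prod_{a\in I}\operatorname{sign}\xi(a)$ with $I\subseteq\{1,\dots,d\}$. For uniform $f$, the values $f(\xi)$ are uniform and pairwise independent. There is a probe $w=(j,f,s)$ for each $j\le J$, $f\in\mathcal F$ and $s\le T$. With $\lambda_s=(t+2s-1)/t\in[1,3]$, define
$$F(\mathbf x,\mathbf o)=\sum_{w=(j,f,s)}\ \sum_{\xi_1,\dots,\xi_j\in\mathcal C}\varepsilon_j^\alpha\,f(\xi_j)\,\chi(\mathbf x-\mathbf x_w)\,\chi\Big(\frac{\lambda_s\mathbf o-\mu_j}{\varepsilon_j}\Big).$$
The $i$-th derivative of a summand is $O(\varepsilon_j^{\alpha-i})$ for $i\le\lceil\alpha\rceil$, so each summand is $(\alpha,O(1))$-smooth. The supports are disjoint, so a comparison of two points involves at most two summands. Hence $F$ is $(\alpha,O(1))$-smooth, with constants depending only on $\alpha$.

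For $\alpha=1$, one may take $\chi$ piecewise linear and replace the product of the two cutoffs by their minimum. Then $F$ is continuous and piecewise linear, so a ReLU network computes it [24].

**Small states hide the codeword.** Fix $j\le J$. Let $k_j=1/(32\varepsilon_j^2)$, and let $E$ be the event $|\sigma|\le k_j$.

First consider guessing $\xi_j$ from the values at a fixed set of at most $k_j$ positions. Compare with the experiment in which these values have mean $\mu_{j-1}$. There, any guess succeeds with probability at most $e^{-d/8}$.

Between signs of means $x$ and $x_0$, the likelihood ratio has second moment $1+(x-x_0)^2/(1-x_0^2)$. Here $|x-x_0|\le16\varepsilon_j/15$ and $|x_0|\le1/15$, so this is at most $1+2\varepsilon_j^2$. The full likelihood ratio therefore has second moment at most $e^{2k_jd\varepsilon_j^2}=e^{d/16}$. By Cauchy–Schwarz, the guess succeeds in the true experiment with probability at most $e^{-d/32}$.

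Now let $\pi_\sigma$ be the posterior law of $\xi_j$ given $\sigma$, and guess its mode. Once the kept positions and the side string are fixed, this is a guess of the kind just considered. A union bound over these choices gives
$$\mathbb E\big[\mathbf 1_E\max\pi_\sigma\big]\le\beta:=2^{t+bt+1}e^{-d/32}.\tag{4}$$

**Small states must be rare.** Draw $\mathbf f=(f_1,\dots,f_T)$ uniformly from $\mathcal F^T$, independently of everything else. The user sends the probe $(j,f_s,s)$ in round $s$, so that $\lambda_s\mathbf o=\bar{\mathbf v}$. Let $D^{\mathbf f}_\sigma(\mathbf y)$ be the probability that the decoder answers $\mathbf y\in\{\pm1\}^T$.

On $G$, the true answers have means $hf_s(\xi_j)$, where $h=\tanh\varepsilon_j^\alpha\ge\varepsilon_j^\alpha/2$. Losslessness at $\mathbf y=-\mathbf f(\xi_j)$ gives
$$(1-h)^T\ \ge\ \mathbb E\big[\mathbf 1_G\,2^TD^{\mathbf f}_\sigma(-\mathbf f(\xi_j))\big]\ \ge\ \mathbb E\big[\mathbf 1_E\,2^TD^{\mathbf f}_\sigma(-\mathbf f(\xi_j))\big]-2^Te^{-d/2}.\tag{5}$$

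Fix $\sigma$, and let $\nu(\mathbf y)=\pi_\sigma\{\xi:\mathbf f(\xi)=-\mathbf y\}$. Over the choice of $\mathbf f$, it has mean $2^{-T}$. By pairwise independence, its variance is at most $\sum_\xi\pi_\sigma(\xi)^2\le\max\pi_\sigma$. Since $D_\sigma^{\mathbf f}$ is a probability distribution,
$$\mathbb E_{\mathbf f}\sum_{\mathbf y}2^T\nu(\mathbf y)D^{\mathbf f}_\sigma(\mathbf y)\ \ge\ 1-2^T\sum_{\mathbf y}\mathbb E_{\mathbf f}|\nu(\mathbf y)-2^{-T}|\ \ge\ 1-4^T\sqrt{\max\pi_\sigma}.$$
Combining this with (4), (5) and Cauchy–Schwarz yields
$$\Pr[\,|\sigma|>k_j\,]\ \ge\ 1-(1-h)^T-4^T\sqrt\beta-2^Te^{-d/2}.$$

We have $1-(1-h)^T\ge\frac12\min\{1,hT\}$, and also $h\ge t^{-\alpha/2}/2$ and $T\le t$. For $d$ a large enough multiple of $t$, the last two terms therefore total at most $h/4$. Thus $\Pr[|\sigma|>k_j]\ge\frac14\min\{1,hT\}$ for every $j\le J$.

Given $k\le t/10^7$, take the least $j\ge1$ with $k_j\ge k$. Then $k_j\le256k$, so $\varepsilon_j^2\ge1/(8192k)\ge900/t$. Hence $j\le J$ and $h\ge ck^{-\alpha/2}$, which proves the theorem. ∎

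### B.2 Proof of Proposition 2

Values are scalars, and $F=\operatorname{artanh}(o/2)$ on $[-1,1]$, extended smoothly. Hence $\mathbb Ey=o/2$. Let $m=\lfloor\sqrt T/60\rfloor$ and $r=\lfloor t/2m\rfloor\ge t/4m$, and draw $x\in\{\pm1\}^m$ uniformly.

For each $i$, the cache holds $r$ copies of the key–value pair $(\mathbf e_i,x_i)$ and $r$ copies of $(\mathbf 0,-x_i)$. The remaining entries are zero. Probe $i$ has query $\mathbf e_i$.

For probe $i$, the attention numerator is $r(e-1)x_i$ and the denominator is at most $5t$. So $x_i\,\mathbb Ey\ge1/(24m)$. By Hoeffding's inequality, the majority of $T$ true answers to this probe fails to equal $x_i$ with probability at most $e^{-T/(1152m^2)}<0.05$. The scheme therefore recovers any $x_i$ with failure probability at most $0.3$. By Fano's inequality and the independence of the $x_i$, the state has entropy at least $m/10$ bits.

There are at most $5m$ possible entries. Apply Gibbs' inequality to their kept counts, against independent geometric laws of ratio $2^{-8}$. Adding the side string, the entropy of the state is at most
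$$(8+b)\,\mathbb E|\sigma|+5m\log_2\tfrac{256}{255}\ \le\ (8+b)\,\mathbb E|\sigma|+m/20 .$$
Hence $\mathbb E|\sigma|\ge m/(20(8+b))$. ∎

## C Smoothness and Thinning

*Proof of Lemma 3.* Let $\Theta$ be the open $\frac12e^{-2B^2}$-neighborhood of the convex hull. It is bounded and convex. For $\|\mathbf q\|\le B$ we have $\|\psi(\mathbf q)\|\le e^{B^2/2}$, so the first coordinate of $\theta^h[\mathbf q]$ is at least $\frac12e^{-B^2}$ on $\Theta$. On the same ball, $\|D^i\psi\|\le\sum_jj^iB^j/\sqrt{j!}$, a bound independent of the dimension.

Call a map on $\Theta$ *tame* if it is $(\alpha,C)$-smooth. By the chain and product rules, tameness survives composition with $(\alpha,C)$-smooth maps, and it survives bounded bilinear operations on bounded maps. Convex combinations preserve it with no increase in the constant.

We induct over the layers, treating all positions at once. Embeddings do not depend on $\theta$. If the hidden states entering a layer are tame, then its queries, keys and values are tame and bounded. The pair $(z,\mathbf w)$ in (1) is a convex combination of bounded tame maps, so it is tame uniformly in $N$ and $i$. It stays in a bounded convex region with $z\ge\frac12e^{-B^2}$, where $\mathbf w/z$ has bounded derivatives. So the head outputs and the next hidden states are tame.

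Finally, the logit vector is tame as a map into $\ell_\infty(\mathcal Y)$. The derivatives of log-sum-exp are joint cumulants, so they are bounded with respect to this norm independently of $|\mathcal Y|$. ∎

*Proof of Lemma 4.* We use [11, Theorem 1.3]. Given vectors $\mathbf u_1,\dots,\mathbf u_m$ of norm at most one, a polynomial-time randomized algorithm finds signs $\epsilon_i$ such that $Y=\sum_i\epsilon_i\mathbf u_i$ satisfies $\mathbb Ee^{\langle w,Y\rangle}\le e^{20\|w\|^2}$ for all $w$.

Since $Y$ lies in a fixed space of dimension at most $m$, we have $\mathbb E\|Y\|^2\le40m$. Rerun the algorithm until $\|Y\|^2\le80m$, which each run achieves with probability at least $1/2$. Then multiply all signs by one uniform sign. The result $Y'$ is symmetric, and $\cosh-1\ge0$, so
$$\mathbb Ee^{\langle w,Y'\rangle}\le1+2\,\mathbb E[\cosh\langle w,Y\rangle-1]\le2e^{20\|w\|^2}-1\le e^{40\|w\|^2}.$$

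Block features have norm at most a constant $R$. Given $2m$ blocks with features $\phi_i$, take $\mathbf u_i=(\phi_{2i-1}-\phi_{2i})/2R$. Their Gram matrix is explicit, so the algorithm can be run in their span. Keep block $2i-1$ if its sign is $+1$, and block $2i$ otherwise. The mean feature moves by $RY'/m$.

Over successive halvings, with $m=\dots,4n,2n,n$, the norm bounds $R\sqrt{80/m}$ add up. By conditioning, so do the exponents $40R^2\|w\|^2/m^2$. Both series are geometric. ∎

## D Correctness

*Proof of Lemma 5.* Fix a transcript and condition on $\sigma_n$. Primes denote quantities at level $n/2$. Since (2) is symmetric, $Q_{n/2}$ does not depend on the order of its three arguments. We may thus write $\boldsymbol\theta'=\boldsymbol\theta+\Delta$, where $\Delta=(0,0,\theta(S_{n/2})-\theta(S_{4n}))$.

Abbreviate $\eta=\eta_n$, $a=a_n$, $\hat p_s=\hat p_{\boldsymbol\theta}(y_s\mid u_s)$, $g=\sum_s\gamma_s$ and $\zeta_s=\langle g_{s-1},\gamma_s\rangle$. Note that
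$$2\sum_s\zeta_s=\|g\|^2-\sum_s\|\gamma_s\|^2.\tag{6}$$

**Step 1: local estimates.** We claim that there is a constant $K\ge1$ such that, at all levels of size at least $K$, we have $\hat p>0$ and the following.

- **(a)** $\mathbb Ee^{\langle w,\Delta\rangle}\le e^{K\|w\|^2/n^2}$ for all $w$.
- **(b)** $\|\gamma_s\|^2\le K$, $\|\gamma'_s\|^2\le K$, and $\log(\hat p_s'/\hat p_s)\le\langle\gamma_s,\Delta\rangle+Kn^{-\alpha/2}$.
- **(c)** If $\alpha>2$, then $g'-g=M\Delta+\mathbf e$ and $\zeta_s'-\zeta_s=\langle z_s,\Delta\rangle+e_s$, where $M$ and $z_s$ do not depend on $\Delta$. Moreover $\|M\|,\|z_s\|\le KT$ and $\|\mathbf e\|,|e_s|\le Kn\eta$.

Claim (a) is Lemma 4. That lemma also places every coordinate of $\boldsymbol\theta$ and $\boldsymbol\theta'$ in the ball of radius $\varrho=C/\sqrt n$ around $\theta^\ast$. Write $p^\ast=p_{\theta^\ast}(y_s\mid u_s)$. By Lemma 3, $p_\theta/p^\ast$ is $(\alpha,C)$-smooth on this ball and equals $1+O(\varrho)$. Once $n$ exceeds a constant, $\hat p/p^\ast\in[\frac12,2]$ on triples from the ball, and $\log\hat p$ is $(\alpha,C)$-smooth there. This bounds $\gamma_s$ and $\gamma_s'$, and it proves (b) for $\alpha=1$.

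For $\alpha>1$, split $p_\theta$ into its Taylor polynomial at $\theta^\ast$, of degree $\lceil\alpha\rceil-1\le3$, and a remainder. The polynomial can be written as $W[X,X,X]$, with $X=(1,\theta)$ and $W$ a symmetric trilinear form. Formula (2) maps it to
$$\frac16\sum_{\varnothing\ne I\subseteq\{1,2,3\}}(-1)^{3-|I|}\,W\Big[\sum_{i\in I}X_i,\sum_{i\in I}X_i,\sum_{i\in I}X_i\Big]=W[X_1,X_2,X_3],$$
which is affine in $\theta_3$. On the ball, the remainder is $O(p^\ast\varrho^\alpha)$ and its gradient is $O(p^\ast\varrho^{\alpha-1})$. Hence $\hat p'_s/\hat p_s=1+\langle\gamma_s,\Delta\rangle+O(n^{-\alpha/2})$, and (b) follows from $\log(1+x)\le x$.

For (c), note that $n\eta=Tn^{1-\alpha/2}$. If $2<\alpha\le3$, then $g$ and $\zeta_s$ are $O(T)$-Lipschitz in $\boldsymbol\theta$. Taking $M=0$ and $z_s=0$ leaves errors $O(T/\sqrt n)=O(n\eta)$. If $3<\alpha\le4$, their derivatives are also $O(T)$-Lipschitz. Taking $M$ and $z_s$ to be these derivatives leaves errors $O(T/n)=O(n\eta)$.

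This fixes $K$. Since $n_0^2\ge n_0^{\alpha/2}\ge400K^2$, the estimates hold at every level we use. At each such level,
$$|a\zeta_s|\le aKT\le9K^2\eta\le1/40.\tag{7}$$
So every $Q_n$ is a strictly positive responder.

**Step 2: comparing two levels.** We show that
$$\mathbb E\big[(Q_{n/2}/Q_n)^2\big]\le e^{44K^2\eta}.\tag{8}$$

Suppose first that $\alpha\le2$. Then $a=0$, and (b) gives $\log(Q_{n/2}/Q_n)\le\langle g,\Delta\rangle+K\eta$. Also $\|g\|^2\le KT^2$ and $T/n\le\eta\le1$. By (a), the left side of (8) is at most $e^{2K\eta+4K^2\eta^2}$, which suffices.

Now let $\alpha>2$, so that $a_{n/2}=4a$. Write $\log(1-x)=-x-\omega(x)$, where $x^2/3\le\omega(x)\le x^2$ for $|x|\le1/2$. By (b),
$$\log\frac{Q_{n/2}}{Q_n}\le\langle g,\Delta\rangle+K\eta+\sum_s(a\zeta_s-4a\zeta'_s)+\sum_s\big(\omega(a\zeta_s)-\omega(4a\zeta_s')\big).$$

For the first sum, (c) gives
$$\|g'\|^2\ge\|g\|^2+2\langle g,g'-g\rangle\ge\tfrac34\|g\|^2+2\langle M^\ast g,\Delta\rangle-4\|\mathbf e\|^2 .$$
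With (6) at both levels, this yields
$$\sum_s(a\zeta_s-4a\zeta_s')\le\tfrac a2\|g\|^2-2a\|g'\|^2+2aKT\le-a\|g\|^2-4a\langle M^\ast g,\Delta\rangle+8a\|\mathbf e\|^2+2aKT .$$

For the second sum,
$$\omega(a\zeta_s)\le2a^2\zeta_s'^2+2a^2(\zeta_s'-\zeta_s)^2\le\omega(4a\zeta_s')+4a^2\langle z_s,\Delta\rangle^2+4a^2e_s^2 .$$

By (c), (7) and $K^2\eta\le1/400$, the error terms satisfy
$$2aKT\le18K^2\eta,\qquad8a\|\mathbf e\|^2\le72K^3\eta^2\le K\eta,\qquad4a^2\sum_se_s^2\le36(aKT)K^2\eta^2\le\eta .$$
Put $w=g-4aM^\ast g$ and $Z=4a^2\sum_s\langle z_s,\Delta\rangle^2$. Altogether,
$$\log(Q_{n/2}/Q_n)\le\langle w,\Delta\rangle-a\|g\|^2+Z+21K^2\eta .$$
By Cauchy–Schwarz,
$$\mathbb E\big[(Q_{n/2}/Q_n)^2\big]\le e^{42K^2\eta-2a\|g\|^2}\big(\mathbb Ee^{4\langle w,\Delta\rangle}\big)^{1/2}\big(\mathbb Ee^{4Z}\big)^{1/2}.\tag{9}$$

Since $\|w\|\le\frac32\|g\|$, (a) bounds the first root by $e^{18K\|g\|^2/n^2}=e^{2a\|g\|^2}$. This cancels the dependence on $g$, however rare the transcript.

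For the second root, let $v_s=4a\sqrt T\,z_s$, so that $\|v_s\|^2\le T/100$. By convexity, $e^{4Z}$ is at most the average over $s$ of $e^{\langle v_s,\Delta\rangle^2}$. With an independent standard Gaussian $X$, (a) gives
$$\mathbb Ee^{\langle v_s,\Delta\rangle^2}=\mathbb Ee^{\sqrt2X\langle v_s,\Delta\rangle}\le\big(1-4K\|v_s\|^2/n^2\big)^{-1/2}\le(1-K\eta)^{-1/2}\le e^{K\eta}.$$
Substituting both bounds into (9) proves (8).

**Step 3: the masses.** We have $\eta_{n/2}\ge\sqrt2\,\eta$. For $n<N$, this gives $m_{n/2}/m_n\le e^{-41K^2\eta}$, and the lemma follows from (8).

For $n=N$, all three arguments equal $\theta^\ast$, so $\hat p=p_{\mathbf c}$. By (6) and (7), $Q_N\le P_{\mathbf c}\,e^{-a\sum_s\zeta_s}\le P_{\mathbf c}\,e^{5K^2\eta}$. Since $m_{N/2}\le e^{-141K^2\eta}$, the lemma again follows from (8). ∎

## E Approximate Schemes

*Proof of Proposition 8.* We may assume $\alpha\le2$. Let $\Delta=\theta(S_n)-\theta^\ast$ and $\ell_y=\log\big(p_{\theta(S_n)}(y\mid u)/p_{\mathbf c}(y\mid u)\big)$. By Lemma 3, $\ell_y$ is bounded and equals a fixed bounded linear function of $\Delta$ plus $O(\|\Delta\|^\alpha)$. By Lemma 4, $\mathbb E\ell_y^2=O(n^{-\alpha})$.

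The relative entropy of one round is $\sum_yp_{\mathbf c}(y\mid u)(e^{\ell_y}-1-\ell_y)$, so its expectation is $O(n^{-\alpha})$. The chain rule averages over true transcripts, which are independent of $S_n$. The expected relative entropy of the session is therefore $O(T/n^\alpha)$. Convexity and Pinsker's inequality give error $O(\sqrt{T/n^\alpha})$. ∎

*Proof of Proposition 9.* Use the model of Appendix B.2 with all keys zero. Let the values be independent signs of mean $+\mu$ or $-\mu$, where $\mu^2=740/T\le1/4$.

Under the true model, $W=\frac1T\sum_s2y_s(t+2s-1)/t$ has mean $\pm\mu$ and variance at most $1/t+36/T\le37/T$. By Chebyshev's inequality, its sign is wrong with probability at most $0.05$. Under the scheme, it is wrong with probability at most $0.3$. The two laws of the state are thus at total variation at least $0.4$, and so at relative entropy at least $0.32$.

The kept positions and the side string are independent of the signs. Each kept entry therefore contributes $\mu\log\frac{1+\mu}{1-\mu}\le4\mu^2$ to an upper bound on this relative entropy. Hence $\mathbb E|\sigma|\ge0.08/\mu^2\ge T/10^4$. ∎

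*Proof of Proposition 10.* By backpropagation, each head component of $\nabla_\theta p_\theta$ is a finite sum of vectors $\psi(\mathbf q)\otimes\mathbf a$. Their inner products are explicit, so $A_n(\tau)$ is computable in polynomial time.

At a level $n>n_0$, draw $m=\lceil4T|\mathcal Y|/(\delta^3\eta_n^2)\rceil$ independent copies of $\sigma_{n/2}$ given $\sigma_n$. This number is polynomial, since $1/\eta_n\le n^2$. Let $U$ be $A_n$ minus the average of their envelopes. Answer $y$ with probability proportional to $\max\{U(\tau,u,y),0\}$. This is well defined, because $U(\varnothing)>0$ and $\sum_yU(\tau,u,y)=U(\tau)$.

By Lemma 5, $U(\tau)$ has conditional mean at least $\eta_nA_n(\tau)/2$ and conditional variance at most $A_n(\tau)^2/m$. It therefore falls below $1-\delta$ times its mean with probability at most $\delta/(T|\mathcal Y|)$.

Fix a complete transcript $\tau$. With probability at least $1-\delta$, this happens at none of the $T|\mathcal Y|$ candidate answers along it. In that case nothing is truncated, and the answers of $\tau$ are produced with probability $U(\tau)/U(\varnothing)\ge(1-\delta)D_{\sigma_n}(\tau)$. By Theorem 6, every transcript keeps at least $(1-\delta)^2$ of its true probability. The error is thus at most $2\delta$. ∎

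## F Limitations

Our constants grow at least exponentially with the bound on attention logits, and they compound with depth. The logit ranges measured by Cohen [9] make bounds of this kind larger than present-day caches. We ran no experiments and claim no practical speedup.

The lower bounds are worst cases over a smoothness class. Theorem 1 uses width $O(t)$, with an input alphabet and a feed-forward block of exponential size, so a particular narrow model may admit smaller budgets. It concerns eviction, and it does not apply to methods that synthesize new entries.

As in [5], only the prompt is evicted. The session's own entries and the decoder's working memory are not counted. Losslessness holds over the randomness of both eviction and sampling, at positive temperature, and for at most $T$ tokens drawn from one eviction.
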